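# Gradient Tracking over Dynamic Digraphs with a Step-Size Linear in the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient tracking over weight-balanced digraphs that switch arbitrarily, in the model of Doostmohammadian, Jiang, Liaquat, Aghasi and Zarrabi. Existing proofs for time-varying networks require a step-size quadratic in the spectral gap $\lambda$. We prove that the continuous-time dynamics converges for every step-size $\alpha\le\lambda/(\gamma\sqrt\chi)$ when the costs are convex and $\gamma$-smooth. The distortion $\chi\ge1$ measures how well one fixed symmetric matrix approximates all the Laplacians. Half of this range is admissible for nonconvex costs, and we give explicit rates. For large $\chi$ the bound is optimal within a factor $4+o(1)$, and its order is optimal even for undirected networks. We also treat the discretized algorithm on networks that may be disconnected at every instant. If the links of a fixed undirected graph fail adversarially for bounded periods, the iteration complexity is linear in $1/\lambda$, as it is without failures.

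**Note to Practitioners.** Current tuning rules charge heavily for unreliable links. On a ring of $n$ agents they guarantee convergence in order $n^2$ iterations if no link fails, but in order $n^4$ if links can drop out for single rounds. We show that order $n^2$ suffices in both cases. The agents need no inner consensus loop, weight redesign or statistical model of the failures.

## I. Introduction

Gradient tracking (GT) lets a network minimize a sum of local costs with a constant step-size, in discrete [2], [3] or continuous time [4]. Motivated by link failures, [1] considers GT over switching weight-balanced digraphs. Its main result, Theorem 2, asserts convergence for strictly convex costs whenever $\alpha<|\mathrm{Re}\,\lambda_2|/\gamma$, where $\lambda_2$ is the nonzero Laplacian eigenvalue nearest the imaginary axis. The rate is left open. The argument uses eigenvalues of the frozen system matrix, and Section III-C shows that the assertion fails in general.

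A linear dependence on the gap is known for fixed symmetric mixing matrices with spectrum away from $-1$ [5]. Finer spectral analyses of fixed networks are given in [6], [7]. For time-varying networks, the step-size conditions in [2] and in the recent works [8], [9] are quadratic in the gap. Better dependence has been obtained by changing the algorithm, through acceleration, repeated consensus, or abandoning failed links [10]–[12].

This work obtains the linear dependence for unmodified GT under arbitrary switching of bounded distortion. Theorem 1 gives the step-size range and the rate. Theorem 2 shows that the dependence on the distortion is sharp. Theorem 3 covers discrete time and intermittent connectivity.

As in [2], the proof is a small-gain argument. The new step is to close the loop in a norm that measures half a time derivative. Consensus dynamics gains half a derivative however fast the network switches, by Kaplan's hidden coercivity argument for parabolic equations [13], [14]. A Lipschitz gradient does not lose this half derivative, by the contraction property of Dirichlet forms [15], which is related to the multipliers of [16].

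**General Notations:** $|\cdot|$ is the Euclidean norm and $|u|_R^2=u^\top Ru$. An $n\times n$ matrix acts on $\mathbb R^{nm}$ through its Kronecker product with $I_m$. We put $P=\mathbf 1\mathbf 1^\top/n$, $\Pi=I-P$, $\bar x=Px$ and $\tilde x=\Pi x$. The norm and inner product of $L^2(\mathbb R)$ or $\ell^2(\mathbb Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Fourier transform in time is normalized so that $\|u\|^2=\int|\hat u|^2$. We write $\|u\|_\rho$ for the norm of $e^{\rho t}u(t)$ restricted to $t\ge0$. The letter $C$ denotes absolute constants.

## II. Problem Statement

### A. Preliminaries

Link weights satisfy $w_{ij}\ge0$ and $\sum_jw_{ij}=\sum_jw_{ji}\le1$. The *balanced Laplacian* $L$ is given by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$, and $S=(L+L^\top)/2$ is its symmetric part. The matrix $I-L$ is doubly stochastic, hence a contraction. Therefore
$$|Lu|^2\le2|u|_S^2,\qquad |Lu|\le2|u|.\tag{1}$$

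**Definition 1.** A family $L(t)$ of balanced Laplacians has *gap* $\lambda>0$ if $S(t)\succeq\lambda\Pi$ for all $t$. It has *distortion* $\chi\ge1$ if there is a fixed symmetric $R\succeq0$ such that, for all $t,u,v$,
$$|v^\top(L(t)-R)u|\le\delta|u|_R|v|_R,\qquad\delta=\frac{\chi-1}{\chi+1}.\tag{2}$$

Neither constant has to be the best one. Condition (2) is the notion of spectral approximation used for directed Laplacians in [17].

**Lemma 1.**

(a) If the $L(t)$ are symmetric and $L_0\preceq L(t)\preceq\chi L_0$ for a fixed $L_0\succeq0$, the family has distortion $\chi$.

(b) Every family with gap $\lambda$ has distortion $8/\lambda$.

(c) A directed cycle of length $\ell$ with equal weights has distortion $\cot^2(\pi/2\ell)$. It also satisfies $|v^\top Lu|\le\frac\ell2|u|_S|v|_S$.

*Proof.* For (a), take $R=\frac{1+\chi}2L_0$.

For (b), take $R=2\Pi$. By (1), $|(L-R)u|^2\le(4-2\lambda)|\tilde u|^2$. Thus $\delta^2=1-\lambda/2$ works, and $(1+\delta)/(1-\delta)\le4/(1-\delta^2)=8/\lambda$.

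In (c), $L$ is normal. Each nonzero eigenvalue is a positive multiple of $1+\mathrm i\tau$ with $|\tau|\le\cot(\pi/\ell)$. The second claim follows from $|1+\mathrm i\tau|\le1/\sin(\pi/\ell)\le\ell/2$. For the first, take $\delta=\cos(\pi/\ell)$ and $R=S/(1-\delta^2)$, and note that $|(1-\delta^2)(1+\mathrm i\tau)-1|\le\delta$. ∎

### B. Formulation

The problem is
$$\text{minimize }F(x)=\sum_{i=1}^nf_i(x_i)\quad\text{subject to }x_1=\dots=x_n\in\mathbb R^m.\tag{3}$$

**Assumption 1.** Each $\nabla f_i$ is $\gamma$-Lipschitz, and $f=\frac1n\sum_if_i$ has a finite infimum $f^*$. The number $\mu\in[0,\gamma]$ satisfies $|\nabla f|^2\ge2\mu(f-f^*)$.

The choice $\mu=0$ is always allowed. If $f$ is strongly convex, $\mu$ can be its modulus. Define
$$\Phi(x)=F(\bar x)-nf^*,\qquad G(x)=P\nabla F(\bar x),$$
so that $|G|^2\ge2\mu\Phi$. Set $\theta=\frac12$ if all $f_i$ are convex, and $\theta=1$ otherwise.

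**Lemma 2.** Let $d=x-x'$ and $e=\nabla F(x)-\nabla F(x')$. Then $|\tilde e|^2\le\gamma^2(|\tilde d|^2+\theta|\bar d|^2)$. If $\bar d=0$, then $|\bar e|\le\theta\gamma|d|$.

*Proof.* For $\theta=1$ this is the Lipschitz bound. In the convex case, cocoercivity gives $e=\frac\gamma2(d+w)$ with $|w|\le|d|$. Hence $|\tilde e|^2\le\frac{\gamma^2}2(|\tilde d|^2+|d|^2)$, and $\bar e=\frac\gamma2\bar w$ when $\bar d=0$. ∎

## III. The Continuous-Time Model

### A. The Networked Dynamics

The dynamics of [1] uses two weight matrices $W$ and $A$:
$$\dot x=-L_W(t)x-\alpha y,\qquad\dot y=-L_A(t)y+\tfrac d{dt}\nabla F(x).\tag{4}$$

**Assumption 2.** The balanced Laplacians $L_W(t),L_A(t)$ are measurable in $t$, with gaps $\lambda_W,\lambda_A$ and distortions $\chi_W,\chi_A$.

By Lemma 1(b), this includes arbitrary switching among finitely many strongly connected balanced digraphs.

In the variables $x$ and $y-\nabla F(x)$, system (4) is globally Lipschitz, so it has unique global solutions. The quantity $\bar y-P\nabla F(x)$ is conserved. We call an initial state *admissible* if this quantity is zero, as it is for $y(0)=\nabla F(x(0))$. Admissibility is necessary for convergence to an optimal equilibrium. The choice $y(0)=0$ in [1] is admissible only when $\sum_i\nabla f_i(x_i(0))=0$.

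### B. Proof of Convergence

The first lemma shows that consensus dynamics gains half a derivative.

**Lemma 3.** Let $L(t)$ have gap $\lambda$ and distortion $\chi$, and let $0\le\rho\le\lambda/25$. Let $h\in L^2$ vanish for $t<0$ and satisfy $Ph=0$. Let $u$ solve $\dot u+(L(t)-\rho)u=h$ with $u=0$ for $t\le0$. Then $\|u\|\le\|h\|/(0.96\lambda)$ and
$$\int\big(s(|\omega|+\rho)+p\big)|\hat u|^2\le\int|\hat h||\hat u|,\tag{5}$$
for numbers $s,p>0$ with $4sp=1.8\lambda/\sqrt\chi$ and $p/(4s)\ge0.225\lambda$.

*Proof.* On the range of $\Pi$, unforced solutions decay at rate $\lambda-\rho$. Young's convolution inequality gives the first bound, and then $u\in H^1(\mathbb R)$.

Let $J$ be the Hilbert transform, with symbol $\mathrm i\,\mathrm{sgn}\,\omega$, and put $U_\phi=\cos\phi\,I+\sin\phi\,J$. Each $U_\phi$ is an isometry of real $L^2$ and commutes with constant matrices. Moreover,
$$\langle u,Ju\rangle=\langle Ru,Ju\rangle=\langle\dot u,u\rangle=0,\qquad\langle\dot u,Ju\rangle=\int|\omega||\hat u|^2 .$$

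Choose $\phi=\arctan\chi^{-1/2}$, so that $\cos2\phi=\delta$. By (2) and Cauchy–Schwarz,
$$\langle Lu,U_{2\phi}u\rangle\ge\cos2\phi\,\|R^{1/2}u\|^2-\delta\|R^{1/2}u\|\,\|R^{1/2}U_{2\phi}u\|=0 .$$
Since $U_\phi=(I+U_{2\phi})/(2\cos\phi)$, it follows that $\langle Lu,U_\phi u\rangle\ge\lambda\|u\|^2/(2\cos\phi)$. Testing the equation against $U_\phi u$ gives
$$\int|\hat h||\hat u|\ge\sin\phi\int|\omega||\hat u|^2+\Big(\frac\lambda{2\cos\phi}-\rho\cos\phi\Big)\|u\|^2 .$$

Take $s=\sin\phi$ and $p=0.45\lambda/\cos\phi$. Then (5) follows from $2\rho\cos\phi(\cos\phi+\sin\phi)\le(1+\sqrt2)\rho\le\lambda/10$. Finally, $4sp=1.8\lambda\tan\phi$ and $p/(4s)=0.225\lambda/\sin2\phi$. ∎

Fix $0\le\rho<c$. Let $z$ be a locally absolutely continuous path, constant for $t\le0$, with $h=e^{\rho t}\dot z\in L^2$. Define the seminorm $[z]$ by
$$[z]^2=\int\frac{|\hat h|^2}{\sqrt{\omega^2+c^2}}.\qquad\text{Then }[z]\le\frac{\|\dot z\|_\rho}{\sqrt c}.\tag{6}$$
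The next lemma lets us pass Lemma 2 to this seminorm.

**Lemma 4.** There is a kernel $\nu\ge0$, depending only on $\rho$ and $c$, such that
$$[z]^2=\int_0^\infty\nu(\tau)\int_{\mathbb R}e^{2\rho t}|z(t+\tau)-z(t)|^2\,dt\,d\tau .$$

*Proof.* We have $e^{\rho t}(z(t+\tau)-z(t))=\int_0^\tau e^{-\rho r}h(t+r)\,dr$. By Plancherel, the inner integral equals $\int m_\tau|\hat h|^2$, where
$$m_\tau(\omega)=\frac{2e^{-\rho\tau}(\cosh\rho\tau-\cos\omega\tau)}{\omega^2+\rho^2}.$$
For $b>\rho$, the Laplace transforms of $\cosh$ and $\cos$ give
$$\int_0^\infty\frac{b^2-\rho^2}{2b}e^{(\rho-b)\tau}m_\tau(\omega)\,d\tau=\frac1{\omega^2+b^2}.$$
Put $b^2=c^2+r^2$ and integrate in $r$, using Tonelli's theorem and
$$\frac2\pi\int_0^\infty\frac{dr}{\omega^2+c^2+r^2}=\frac1{\sqrt{\omega^2+c^2}}.\tag{7}$$
This produces the required nonnegative kernel. ∎

For the main theorem, put
$$\beta_W=\frac{\lambda_W}{\sqrt{\chi_W}},\quad\beta_A=\frac{\lambda_A}{\sqrt{\chi_A}},\quad\beta=\min\{\beta_W,\beta_A\},\quad\overline\alpha=\frac{\sqrt{\beta_W\beta_A}}\gamma .$$

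**Theorem 1.** Let Assumptions 1 and 2 hold, and let the initial state be admissible. Suppose $0<\alpha\le\overline\alpha$ if all $f_i$ are convex, and $0<\alpha\le\overline\alpha/2$ otherwise. Set
$$\rho=\min\Big\{\frac{\alpha\mu}4,\frac{\lambda_W}{25},\frac{\lambda_A}{25}\Big\},\qquad E=\Phi(x(0))+\frac{\alpha|\tilde y(0)|^2}\beta+\frac{\gamma|\tilde x(0)|^2}{\beta^2}.$$
Then the solution of (4) satisfies
$$\sup_{t\ge0}e^{2\rho t}\Phi(x(t))+\alpha\|G(x)\|_\rho^2+\alpha\gamma^2\|\tilde x\|_\rho^2\le CE,\tag{8}$$
and $\tilde x$, $y$ and $G(x)$ are $o(e^{-\rho t})$. If $f$ is convex with a unique minimizer, then $x(t)$ converges to the optimizer of (3).

*Proof.* Fix $T<\infty$, and put $Y=\|\tilde y\,1_{[0,T]}\|_\rho$ and $\Phi_0=\Phi(x(0))$. We open the feedback loop at $\tilde y$. Let $\xi$ solve
$$\dot\xi=-L_W\xi-\alpha P\nabla F(\xi)-\alpha\tilde y\,1_{[0,T]},\qquad\xi(0)=x(0),$$
and extend it as a constant to $t<0$. By admissibility and uniqueness, $\xi=x$ on $[0,T]$. We use the seminorm (6) with $c=0.225\lambda_A>\rho$.

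*Step 1: the disagreement.* Write $\tilde\xi=z+e^{-\rho t}u$. Here $z$ is the unforced response to $\tilde x(0)$, and $u$ is given by Lemma 3 for $L_W$ and $h=-\alpha e^{\rho t}\tilde y\,1_{[0,T]}$. With $Z=|\tilde x(0)|/\sqrt{\lambda_W}$ we have $\|z\|_\rho\le Z$ and $\|\dot z\|_\rho\le2Z$. By (5),
$$[e^{-\rho t}u]^2=\int\frac{\omega^2+\rho^2}{\sqrt{\omega^2+c^2}}|\hat u|^2\le\int(|\omega|+\rho)|\hat u|^2\le\frac{\alpha Y\|u\|-p\|u\|^2}s\le\frac{\alpha^2Y^2}{4sp}.$$
Consequently,
$$\|\tilde\xi\|_\rho\le Z+\frac{\alpha Y}{0.96\beta_W},\qquad[\tilde\xi]\le\frac{2Z}{\sqrt c}+\frac{\alpha Y}{\sqrt{1.8\beta_W}}.\tag{9}$$

*Step 2: the average.* Let $d=P\nabla F(\xi)$, so that $\dot{\bar\xi}=-\alpha d$. With $G=G(\xi)$,
$$\tfrac d{dt}\Phi(\xi)=-\tfrac\alpha2\big(|G|^2+|d|^2-|G-d|^2\big).$$
Lemma 2 gives $|G-d|\le\theta\gamma|\tilde\xi|$, and $2\rho\Phi\le\frac\alpha4|G|^2$. Hence, for all $t\ge0$,
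$$\frac2\alpha e^{2\rho t}\Phi(\xi(t))+\int_0^te^{2\rho r}\big(\tfrac12|G|^2+|d|^2\big)dr\le\frac{2\Phi_0}\alpha+\theta^2\gamma^2\|\tilde\xi\|_\rho^2.\tag{10}$$
By (6), this yields
$$[\bar\xi]\le\big(\sqrt{2\alpha\Phi_0}+\theta\alpha\gamma\|\tilde\xi\|_\rho\big)/\sqrt c.\tag{11}$$

*Step 3: the tracker.* Let $g=\Pi\nabla F(\xi)$. Since $|\dot g|\le\gamma|\dot\xi|$, Steps 1 and 2 show that $h=e^{\rho t}\dot g$ lies in $L^2$. Lemmas 2 and 4 give
$$[g]^2\le\gamma^2\big([\tilde\xi]^2+\theta[\bar\xi]^2\big).$$

Apply Lemma 3 to $L_A$ and this $h$, and call the solution $v$. Its constants satisfy $sc\le p/4$, so $s|\omega|+p\ge s\sqrt{\omega^2+c^2}+\frac34p$. Also,
$$|\hat h||\hat v|\le s\sqrt{\omega^2+c^2}\,|\hat v|^2+\frac{|\hat h|^2}{4s\sqrt{\omega^2+c^2}}.$$
Thus (5) gives $\|v\|^2\le[g]^2/(3sp)=[g]^2/(1.35\beta_A)$. On $[0,T]$, $\tilde y$ is the sum of $e^{-\rho t}v$ and the unforced response to $\tilde y(0)$. Therefore
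$$Y\le\frac{|\tilde y(0)|}{\sqrt{\lambda_A}}+\frac\gamma{\sqrt{1.35\beta_A}}\big([\tilde\xi]^2+\theta[\bar\xi]^2\big)^{1/2}.\tag{12}$$

*Step 4: closing the loop.* Put $\epsilon=\alpha/\overline\alpha$. In both cases of the theorem, $\epsilon\le1$ and $\theta^3\epsilon^4\le\frac18$. Insert (9) and (11) in (12) and use the triangle inequality in $\mathbb R^2$. The square of the resulting coefficient of $Y$ is at most
$$\frac1{1.35}\Big(\frac{\epsilon^2}{1.8}+\frac{\theta^3\epsilon^4}{0.225\cdot0.96^2}\Big)<0.86 .$$
Since $Y$ is finite and $\alpha\gamma\le2$, we obtain
$$Y\le C\Big(\frac{|\tilde y(0)|}{\sqrt{\beta_A}}+\frac\gamma{\beta_A}\big(Z+\sqrt{\alpha\Phi_0}\big)\Big).$$
Together with (9) and $\alpha^2\gamma^2\le\beta_W\beta_A$, this gives $\alpha\gamma^2\|\tilde\xi\|_\rho^2\le CE$. These bounds do not depend on $T$. Using (10) on $[0,T]$ and letting $T\to\infty$ proves (8), and also $\|y\|_\rho<\infty$.

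By (4), the functions $e^{\rho t}\tilde x$, $e^{\rho t}y$ and $e^{\rho t}G(x)$ now lie in $H^1(0,\infty)$, so they tend to zero. Finally, let $f$ be convex with unique minimizer $w^*$. For $|w-w^*|\ge r>0$, convexity gives $|\nabla f(w)|\ge\min_{|e|=r}(f(w^*+e)-f^*)/r>0$. Hence $G(x)\to0$ forces $\bar x\to\mathbf 1\otimes w^*$. ∎

**Remark 1.** For fixed undirected networks, $\overline\alpha=\sqrt{\lambda_W\lambda_A}/\gamma$. This is at least the bound $\min\{\lambda_W,\lambda_A\}/\gamma$ asserted in [1]. If the symmetric weights vary arbitrarily in time, each within a factor $\chi$, Lemma 1(a) shows that only a factor $\sqrt\chi$ is lost. The loss does not depend on the network size or the switching speed.

### C. Bounding $\alpha$

The factor $\sqrt\chi$ is necessary. Either one-way links or switching alone can force it.

**Theorem 2.** In both cases below, $L_W=L_A$ has gap $\lambda$ and distortion $\chi$, $m=1$, and (4) has an unbounded solution with admissible initial state.

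(a) The network is a fixed directed cycle on $n\ge5$ nodes with equal weights, $f_i(w)=\gamma w^2/2$, $\chi=\cot^2(\pi/2n)$, and
$$\alpha>\frac{2\lambda}{\gamma(\cot(\pi/n)-1)}.$$
As $n\to\infty$, the right side is $(4+o(1))\overline\alpha$.

(b) The number $\chi$ exceeds an absolute constant, $0<\lambda\le1/\chi$, and $\alpha=36\overline\alpha$. The network is a suitable periodic sequence of connected undirected graphs, and each $f_i(w)$ is $\gamma w^2/2$ or $\gamma w^2/4$.

*Proof.* (a) Let $\tau=\cot(\pi/n)$ and $\kappa=\alpha\gamma$. The Laplacian has the eigenvalue $\zeta=\lambda(1+\mathrm i\tau)$. On its eigenvector, (4) has characteristic equation
$$(z+\zeta)^2+\kappa z=0.\tag{13}$$
The roots are $-\zeta-\kappa/2\pm\sqrt q$, where $q=\kappa\zeta+\kappa^2/4$.

For $b>0$, we have $|\mathrm{Re}\sqrt q|>b$ exactly when $(\mathrm{Im}\,q)^2>4b^2(b^2-\mathrm{Re}\,q)$. With $b=\lambda+\kappa/2$ this reads $\kappa\tau>2\lambda+\kappa$, which is the hypothesis. So one root has positive real part. The real or imaginary part of the corresponding solution is unbounded. It is admissible because the eigenvector has zero sum.

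(b) Take two groups of $N\ge3$ nodes, each indexed by $\mathbb Z_N$. Give the first group curvature $\gamma$ and the second $\gamma/2$. Let $\Lambda_k$ be the unit-weight Laplacian of the matching that joins node $j$ of the first group to node $j+k$ of the second. Set
$$L(t)=\lambda\Pi+\tfrac12\lambda(\chi-1)\Lambda_{k(t)},\qquad k(t)=\lfloor N\lambda\sqrt\chi\,t/\pi\rfloor .$$
The weighted degrees are below $1$, and $\lambda\Pi\preceq L(t)\preceq\chi\lambda\Pi$. After rescaling $t$ and $y$, we may assume $\lambda=\gamma=1$.

The vectors equal to $X_1e^{2\pi\mathrm ij/N}$ on the first group and $X_2e^{2\pi\mathrm ij/N}$ on the second form a subspace invariant under $L(t)$ and the Hessian. States with $x$ and $y$ in this subspace are admissible. On it, $L(t)$ acts as
$$I+\frac{\chi-1}2\begin{pmatrix}1&-e^{\mathrm i\psi}\\-e^{-\mathrm i\psi}&1\end{pmatrix},\qquad\psi=\frac{2\pi k(t)}N .$$

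First replace $\psi$ by $2\sqrt\chi\,t$, which is its uniform limit as $N\to\infty$. In the coordinates $e^{-\mathrm i\sqrt\chi t}X_1\pm e^{\mathrm i\sqrt\chi t}X_2$, the system becomes autonomous. Its characteristic polynomial is $\det(V^2+\alpha HD)$, where
$$\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad D=zI+\mathrm i\sqrt\chi\,\Sigma,\quad V=D+\mathrm{diag}(1,\chi),\quad H=\tfrac34I+\tfrac14\Sigma .$$
For $2\times2$ matrices,
$$\det(V^2+\alpha HD)=(\det V)^2+\mathrm{tr}\big((\mathrm{adj}\,V)^2\alpha HD\big)+\det(\alpha HD).$$

Let $\chi\to\infty$ with $\alpha=36/\sqrt\chi$. Then $\chi^{-1}\det V\to z+2$, $\chi^{-1}\mathrm{adj}\,V\to\mathrm{diag}(1,0)$, and $\alpha HD\to36\mathrm iH\Sigma$. So the polynomial, divided by $\chi^2$, converges locally uniformly to $(z+2)^2+9\mathrm i$. This limit has a root with real part $3/\sqrt2-2>0$. By Hurwitz's theorem, the system with $\psi=2\sqrt\chi\,t$ has an exponentially growing solution for all large $\chi$.

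Fix such a $\chi$. The transition matrix of that system over the period $\pi/\sqrt\chi$ has spectral radius above $1$. The transition matrices of the switched systems converge to it as $N\to\infty$, so the same holds for large $N$. Taking real or imaginary parts finishes the proof. ∎

**Remark 2.** Both examples have $|\mathrm{Re}\,\lambda_2|=\lambda$. They give divergence inside the range of [1, Theorem 2] when $n\ge10$ in (a), and for large $\chi$ in (b). In (a) one can also take $y(0)=0$. Indeed, $-\zeta$ is not a root of (13), so such a state is not an eigenvector and excites the unstable root.

## IV. The Discrete-Time Model: Improvement over the Existing Bounds

### A. Discrete-time version

The Euler discretization of (4) with sampling step $\eta$ is
$$\begin{aligned}x_{k+1}&=(I-\eta L_W(k))x_k-\eta\alpha y_k,\\y_{k+1}&=(I-\eta L_A(k))y_k+\nabla F(x_{k+1})-\nabla F(x_k).\end{aligned}\tag{14}$$
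For $W=A$ this is the DIGing algorithm of [2]. We now require connectivity only over windows of $B$ steps.

**Assumption 3.** There are $\lambda>0$, $\chi\ge1$ and an integer $B\ge1$ with the following property. For each of the balanced sequences $L=L_W$ and $L=L_A$, there is a fixed symmetric $R\succeq0$ such that, for all $k,u,v$,
$$S^B(k):=\frac1B\sum_{j=0}^{B-1}S(k+j)\succeq\lambda\Pi,\qquad S^B(k)\succeq R,\qquad|v^\top L(k)u|\le\sqrt\chi\,|u|_{S(k)}|v|_R .$$

A family with gap $\lambda$ and distortion $\chi$ satisfies this with $B=1$ and $(1-\delta)R$ in place of $R$. Indeed, (2) gives $(1-\delta)R\preceq S\preceq(1+\delta)R$ and $|Lu|_{R^\dagger}^2\le2|u|_S^2-(1-\delta^2)|u|_R^2\le(1+\delta)|u|_S^2$.

Throughout this section, $0<\eta\le\frac12$ and
$$s=\frac1{8\sqrt\chi B},\qquad p=\frac{\eta\lambda}{8B^2},\qquad\sigma(\omega)=|e^{\mathrm i\omega}-1|.$$

**Lemma 5.** Let $L(k)$ satisfy Assumption 3, and let $0\le\rho\le p/4$. On the range of $\Pi$, consider
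$$z_{k+1}=(I-\eta L(k))z_k+e^{-\rho k}h_k,\qquad k\ge0 .$$
If $h=0$, then $|z_{k+j}|\le2e^{-pj}|z_k|$, from any starting time. If $z_0=0$ and $h\in\ell^2$, then $u_k=e^{\rho k}z_k$ lies in $\ell^2$. Extending $u$ and $h$ by zero to $k<0$, we have
$$\int\big(s(\sigma+\rho)+\tfrac p2\big)|\hat u|^2\le\int|\hat h||\hat u|.\tag{15}$$

*Proof.* Put $M_k=\eta L(k)$ and $S_k=\eta S(k)$. By (1),
$$S_k\preceq I,\qquad|M_kw|\le|w|_{S_k},\qquad|(I-M_k)w|^2\le|w|^2-|w|_{S_k}^2.\tag{16}$$

Let $h=0$ and $b^2=\sum_{j<B}|z_{k+j}|^2_{S_{k+j}}$. Then $b^2\le|z_k|^2-|z_{k+B}|^2$, and $|z_{k+j}-z_k|\le\sqrt B\,b$ for $j<B$. Hence
$$\sqrt{\eta\lambda}\,|z_k|\le|z_k|_{\eta S^B(k)}\le b/\sqrt B+\sqrt B\,b\le2\sqrt B\,b .$$
Thus $|z_{k+B}|^2\le(1-2pB)|z_k|^2$. Since $pB\le\frac18$, the decay bound follows. Young's inequality then gives $u\in\ell^2$ in the forced case.

Write $\Delta u_k=u_{k+1}-u_k$. Then $\Delta u_k+M_ku_k=w_k$, where $w_k=h_k+(1-e^{-\rho})u_{k+1}$. Put $\mathcal I=\int|\hat w||\hat u|$ and $Q^2=\sum_k|u_k|_{S_k}^2$. By (16), $|u_{k+1}-w_k|^2\le|u_k|^2-|u_k|_{S_k}^2$. Summing gives $Q^2+\|w\|^2\le2\mathcal I$. Also $\|\Delta u\|\le Q+\|w\|$. Comparing $u_k$ with $u_{k+j}$ inside each window, we get
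$$\Big(\sum_k|u_k|^2_{\eta S^B(k)}\Big)^{1/2}\le Q+(B-1)\|\Delta u\|\le2B\sqrt{\mathcal I}.$$
So both $\eta\lambda\|u\|^2$ and $\eta\|R^{1/2}u\|^2$ are at most $4B^2\mathcal I$.

Let $J$ be the isometry with symbol $(e^{\mathrm i\omega}-1)/\sigma(\omega)$. It commutes with $R^{1/2}$, so Assumption 3 gives
$$\int\sigma|\hat u|^2=\langle w-Mu,Ju\rangle\le\mathcal I+\sqrt{\chi\eta}\,Q\,\|R^{1/2}u\|\le4\sqrt\chi B\,\mathcal I .$$
Adding the two estimates yields
$$\int(s\sigma+p)|\hat u|^2\le\mathcal I\le\int|\hat h||\hat u|+\rho\|u\|^2 .$$
This implies (15), because $(1+s)\rho\le p/2$. ∎

Set $c=p/(4s)\ge2p$. For a sequence $z$ that is constant for $k\le0$, with $h_k=e^{\rho k}\Delta z_k$ in $\ell^2$, define $[z]^2=\int|\hat h|^2/\sqrt{\sigma^2+c^2}$.

**Lemma 6.** For $0\le\rho\le p/4$ there are $\nu_j\ge0$, independent of $z$, such that $[z]^2=\sum_{j\ge1}\nu_j\sum_{k\in\mathbb Z}e^{2\rho k}|z_{k+j}-z_k|^2$.

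*Proof.* By Plancherel, the inner sum equals $e^{-\rho(j-1)}\int m_j|\hat h|^2$, where
$$m_j=\frac{\cosh j\rho-\cos j\omega}{\cosh\rho-\cos\omega}.$$
For $b>\rho$, summing geometric series gives
$$\sum_{j\ge1}e^{-bj}m_j=\frac{\sinh b}{\cosh b-\cosh\rho}\cdot\frac1{\sigma^2+4\sinh^2(b/2)}.$$
Choose $b$ with $4\sinh^2(b/2)=c^2+r^2$. Then $b>\rho$, because $2\sinh(\rho/2)\le2\rho<c$. Now apply (7) with $\sigma$ in place of $\omega$. ∎

**Theorem 3.** Let Assumptions 1 and 3 hold, and let the initial state be admissible. Suppose
$$0<\eta\le\frac12,\qquad0<\alpha\le\frac\lambda{80\gamma\sqrt\chi\,B^3}.$$
Put $a=\eta\alpha$, $\rho=a\mu/4$ and $E_d=\Phi(x_0)+|\tilde y_0|^2/\gamma+\gamma|\tilde x_0|^2/p^2$. Then (14) satisfies
$$\sup_ke^{2\rho k}\Phi(x_k)+a\big(\|G(x)\|_\rho^2+\|y\|_\rho^2+\gamma^2\|\tilde x\|_\rho^2\big)\le CE_d.\tag{17}$$
If all $f_i$ are convex and $x^*$ solves (3), then also $a\sum_k\Phi(x_k)\le|\bar x_0-x^*|^2+CE_d/\gamma$.

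*Proof.* The step-size condition says that $\epsilon:=a\gamma/(sp)\le0.8$. In particular $a\gamma\le p\le\frac18$ and $\rho\le p/4$. Fix $T$, and put $Y=\|\tilde y\,1_{[0,T]}\|_\rho$, $Z=|\tilde x_0|/\sqrt p$ and $\Phi_0=\Phi(x_0)$. Let $\xi_k=x_0$ for $k\le0$, and for $k\ge0$ let
$$\xi_{k+1}=(I-\eta L_W(k))\xi_k-ad_k-a\tilde y_k1_{k\le T},\qquad d_k=P\nabla F(\xi_k).$$
Then $\xi_k=x_k$ for $0\le k\le T$.

*The disagreement.* Split $\tilde\xi$ into its unforced part and $e^{-\rho k}u_k$. By (15), $\|u\|\le2aY/p$ and $\int(\sigma+\rho)|\hat u|^2\le a^2Y^2/(2sp)$. Moreover,
$$\frac{|e^{\mathrm i\omega-\rho}-1|^2}{\sqrt{\sigma^2+c^2}}\le\frac{(\sigma+\rho)^2}{\sqrt{\sigma^2+\rho^2}}\le2(\sigma+\rho).$$
Therefore
$$\|\tilde\xi\|_\rho\le CZ+\frac{2aY}p,\qquad[\tilde\xi]\le\frac{CZ}{\sqrt c}+\frac{aY}{\sqrt{sp}}.\tag{18}$$

*The average.* Smoothness, $a\gamma\le\frac12$ and $\frac a4|G|^2\ge2\rho\Phi$ give
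$$\Phi(\xi_{k+1})\le e^{-2\rho}\Phi(\xi_k)-\tfrac a4\big(|G(\xi_k)|^2+|d_k|^2\big)+\tfrac{a\gamma^2}2|\tilde\xi_k|^2.\tag{19}$$
Multiplying by $e^{2\rho k}$ and summing gives $\|d\|_\rho^2\le4\Phi_0/a+2\gamma^2\|\tilde\xi\|_\rho^2$. Hence
$$[\bar\xi]\le\big(2\sqrt{a\Phi_0}+\sqrt2\,a\gamma\|\tilde\xi\|_\rho\big)/\sqrt c .$$

*The tracker.* Let $g=\Pi\nabla F(\xi)$. Lemma 6 gives $[g]^2\le\gamma^2([\tilde\xi]^2+[\bar\xi]^2)$. Apply Lemma 5 to $L_A$ and $h_k=e^{\rho k}\Delta g_k$, which lies in $\ell^2$ by the preceding steps, and call the weighted solution $v$. We have $s\sigma+\frac p2\ge s\sqrt{\sigma^2+c^2}+\frac p4$. The inequality used in Step 3 of Theorem 1 then gives $\|v\|^2\le[g]^2/(sp)$. Hence
$$Y\le\frac{C|\tilde y_0|}{\sqrt p}+\frac\gamma{\sqrt{sp}}\big([\tilde\xi]^2+[\bar\xi]^2\big)^{1/2}.$$

*Closing the loop.* Since $spc=p^2/4$, the squared coefficient of $Y$ on the right is at most $\epsilon^2+32s^4\epsilon^4<0.65$. Therefore
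$$Y\le C\Big(\frac{|\tilde y_0|}{\sqrt p}+\frac\gamma p\big(Z+\sqrt{a\Phi_0}\big)\Big).$$
With $a\gamma\le p$ and (18), this gives $aY^2+a\gamma^2\|\tilde\xi\|_\rho^2\le CE_d$. Summing (19) with weights $e^{2\rho k}$ and letting $T\to\infty$ proves (17).

In the convex case, convexity and smoothness give $\nabla F(x)^\top(\bar x-x^*)\ge\Phi(x)-\frac\gamma2|\tilde x|^2$. Thus
$$|\bar x_{k+1}-x^*|^2\le|\bar x_k-x^*|^2-2a\Phi(x_k)+a\gamma|\tilde x_k|^2+a^2|\bar y_k|^2 .$$
Summing and using (17) proves the last claim. ∎

**Remark 3.** The works [8], [9] use the update $x_{k+1}=(I-\eta L_W(k))(x_k-ay_k)$. This multiplies the input of the $\tilde\xi$ recursion by a contraction. Only the norm of that input enters (18), so Theorem 3 also holds for their update.

**Remark 4.** For $B=1$, the order $\lambda/(\gamma\sqrt\chi)$ cannot be improved for (14). In Theorem 2(a), a root $z$ with positive real part becomes the eigenvalue $1+\eta z$, which lies outside the unit disk for every $\eta>0$.

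### B. Performance Subject to Link Removal

Let $L_0$ be the Laplacian of a connected undirected base graph with gap $\lambda_0$. An undirected link counts as a directed cycle of length two.

**Corollary 1.** Let Assumption 1 hold, and let $K\ge1$. Suppose that, for $L=L_W$ and $L=L_A$, each balanced Laplacian $L(k)$ is a nonnegative combination of directed cycles of length at most $\ell$. Suppose also that, for all $k$,
$$S(k)\preceq L_0,\qquad\sum_{j=0}^{B-1}S(k+j)\succeq L_0/K .$$
Start all agents at a common point, with $y_0=\nabla F(x_0)$. Take $\eta=\frac12$ and $\alpha=\lambda_0/(40\gamma\Gamma)$, where $\Gamma=\ell K^{3/2}B^{9/2}$. Then $E_d$ does not depend on the network, and the following numbers of iterations suffice.

| Costs | Quantity made at most $\varepsilon$ | Iterations |
|---|---|---|
| $\mu>0$ | $\Phi(x_k)$ | $O\big(\frac{\Gamma\gamma}{\mu\lambda_0}\log(2+E_d/\varepsilon)\big)$ |
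| convex, with optimizer $x^*$ | $\min_{j\le k}\Phi(x_j)$ | $O\big(\frac{\Gamma(\gamma\lvert\bar x_0-x^*\rvert^2+E_d)}{\lambda_0\varepsilon}\big)$ |
| general | $\min_{j\le k}(\lvert G(x_j)\rvert^2+\gamma^2\lvert\tilde x_j\rvert^2)$ | $O\big(\frac{\Gamma\gamma E_d}{\lambda_0\varepsilon}\big)$ |

*Proof.* Sum the inequality in Lemma 1(c) over the cycles and apply Cauchy–Schwarz. This is the usual proof of the sector condition for cyclic Markov chains [18], and it gives $|v^\top L(k)u|\le\frac\ell2|u|_{S(k)}|v|_{L_0}$. So Assumption 3 holds with $R=L_0/(KB)$, $\lambda=\lambda_0/(KB)$ and $\chi=KB\ell^2/4$. Apply Theorem 3. ∎

Two models of undirected link failure are covered, both with $\ell=2$.

- *Bounded outages.* If every link works at least once in any $B$ consecutive rounds, take $K=1$. No single graph needs to be connected.
- *Short detours.* Let the weights be equal. Suppose that in each round every base link can be routed over at most $K_1$ working links, with at most $K_2$ routes on any working link. The path comparison method [19] gives $K=K_1K_2$ with $B=1$. Outages may then last arbitrarily long.

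**Remark 5.** For fixed $\ell,K,B$, the gap of the product of mixing matrices over a window has order $\lambda_0$. The bounds in [2], [8], [9] therefore scale as $\lambda_0^{-2}$, while Corollary 1 gives $\lambda_0^{-1}$.

For the linear rate this order is optimal, even without failures. Take $L_W=L_A=L_0$, let $\lambda_0$ be its least positive eigenvalue, and let $f_i(w)=\gamma w^2/2$. For every $\alpha>0$, equation (13) with $\zeta=\lambda_0$ has a root in $(-\lambda_0,0)$. So (14) has an eigenvalue in $(1-\eta\lambda_0,1)$.

## V. Example: Nonlinear SVM

The classification problem in [1] has local costs
$$f_i(w,b)=|w|^2+\frac{C_0}\vartheta\sum_j\log\Big(1+e^{\vartheta(1-l_{ij}(w^\top\varphi_{ij}-b))}\Big),$$
with features $\varphi_{ij}$, labels $l_{ij}=\pm1$ and parameters $C_0,\vartheta>0$. These costs are convex. Since the derivative of the logistic function is at most $\frac14$, Assumption 1 holds with $\mu=0$ and
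$$\gamma=2+\tfrac14C_0\vartheta\max_i\sum_j(1+|\varphi_{ij}|^2).$$
If both labels occur, $f$ is strictly convex and coercive, so the optimal classifier is unique.

Place the agents on an undirected ring with link weights $\frac12$, so that $\lambda_0=1-\cos(2\pi/n)$.

- If each weight instead varies arbitrarily in $[\frac18,\frac12]$, then $\lambda=\lambda_0/4$ and $\chi=4$. Theorem 1 gives convergence to the optimal classifier for all $\alpha\le\lambda_0/(8\gamma)$.
- If links fail, but never in two consecutive rounds, Corollary 1 applies with $B=2$. The network factor in the iteration count is $O(n^2)$, compared with order $n^4$ in the noiseless bound of [8, Theorem 2].

## VI. Conclusions and Future Directions

For large distortion, the worst-case admissible step-size of continuous-time GT has order $\lambda/(\gamma\sqrt\chi)$. Bounded weight fluctuations, bounded outages and short directed cycles all preserve the linear dependence on the gap known for fixed undirected graphs.

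We have not determined the exact constant, which for convex costs and large $\chi$ lies between $1$ and $4+o(1)$. We also do not claim that the power of $B$ in Theorem 3 is optimal. A further question is whether the half-derivative estimate shortens the transient times of stochastic GT.
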